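# When Is the Predicted State Enough? A Dichotomy for Robust Safety under Input Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety filters for systems with input delay evaluate a barrier function at the predicted state and add a margin for the prediction error. We determine when this reduction loses nothing. We consider analytic, globally Lipschitz, efficiently computable plants of dimension $n$ with a controllable equilibrium, a known delay, and a disturbance of size $\delta$. Controllers are of integral type, and the constraints may depend on time, state, and input. A list of $2n$ Lie derivative identities divides these plants into two classes. If the identities hold, robust safety reduces exactly to a delay-free problem in the predicted state and the current input, and safety synthesis to accuracy $\varepsilon$ takes time polynomial in $1/\varepsilon$. If they fail, every continuous finite-dimensional predictor loses a margin proportional to $\delta$ on some constraint, for all small $\delta$. Synthesis for that one fixed plant, with the constraint and $\delta$ as inputs, is then EXPTIME-complete. Accuracy $C\delta$ is always tractable, while accuracy $\delta^{1+\eta}$ is intractable in the second class for every $\eta>0$. Adaptive cruise control can fall into either class.

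## I. Introduction

Control barrier functions [2] express safety as an inequality on the current input. Integral control barrier functions (ICBFs) [3] add an integrator, so that one safety function can limit both the state and the input. With input delay, the state of the control problem also includes the commands that have not yet taken effect, and it is infinite-dimensional. Predictor feedback [4], [5] replaces these commands by a single vector, the predicted state, at which the barrier is evaluated [6], [7]. Kiss, Daş, Molnar, and Ames [1] developed this approach for ICBFs, with a feasibility test for joint constraints and a margin against prediction errors.

The margins in [1], [8], [9] give sufficient conditions for safety. They leave open whether a better analysis could remove the conservatism, or whether it is inherent in using the predicted state. For discrete-time linear systems with disturbances, Liu, Yang, and Ozay [10] proved that a prediction-based reduction recovers the maximal invariant set. For finite-state safety games under delay, an exponential algorithm is known [11], and deciding whether the controller wins under every delay is PSPACE-complete [12]. There, the game graph is part of the input. Hardness in continuous time is known for vector fields constructed to simulate machines; see, for example, [13]. To our knowledge, no earlier result says which behavior a given nonlinear plant has.

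We answer this question when the delay is known and the prediction error comes from a bounded disturbance, as in [8], [10]. We assume that the plant is analytic, globally Lipschitz, and efficiently computable, and that it has a controllable equilibrium. First, we give a finite test under which the predicted state is sufficient for every constraint. Second, when the test fails, we show that no fixed number of continuous statistics of the state and input history is sufficient for all $\delta$. Third, in that case no polynomial-time method of any kind solves the synthesis problem. This conclusion needs no unproved complexity assumption. The lower bounds use small disturbance levels and finely structured time-varying constraints.

Both lower bounds have the same cause. When the test fails, the *size* of the prediction uncertainty records the commands of the last $\tau$ time units. Constraints can read this record, so the plant acts as a delay-line memory. The test itself is related in spirit to the trajectory-independent error dynamics of invariant filtering [14].

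Section II formulates the problem. Section III states and proves the results, Section IV treats adaptive cruise control, and Section V concludes.

## II. Background

### A. Integral Controllers with Input Delay

Consider
$$
\dot x(t)=f\big(x(t),u(t-\tau)\big)+E(x(t))\,w(t)+d(t),\qquad \dot u(t)=v(t).\tag{1}
$$
Here $x\in\mathbb R^n$, the delay $\tau>0$ is known and rational, and $u$ lies in a box $U\subset\mathbb R^m$ with rational corners and $0\in\operatorname{int}U$. The disturbance is measurable with $|w|\le\delta$. The term $d$ serves only to express numerical tolerance and is zero unless stated otherwise. We write $\mathbb B$ for the Euclidean unit ball.

**Assumption 1.** The maps $f$ and $E$ are real analytic, and globally Lipschitz in $x$ uniformly over $u\in U$. On bounded sets, they and their first derivatives can be evaluated to accuracy $\varepsilon$ in time polynomial in $1/\varepsilon$.

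**Assumption 2.** We have $f(0,0)=0$, and the linearization of $f$ at $(0,0)$ is controllable.

The initial data are $x(0)$ and a continuous history $u_0:[-\tau,0]\to U$. A *controller* has decision times $0=t_0<t_1<\cdots\to\infty$. At $t_i$ it chooses a bounded $v$ on $[t_i,t_{i+1}]$, keeping $u\in U$, as an arbitrary function of the initial data and $x|_{[0,t_i]}$. Our lower bounds use only that $u$ is continuous and independent of future disturbances.

As in [1], a constraint applies to a state and the input acting on it. Put $y(t)=x(t+\tau)$. For a bounded Lipschitz safety function $h$, the *optimal margin* is
$$
V_{h,\delta}(x(0),u_0)=\sup_{\text{controllers}}\ \inf_{w}\ \inf_{t\ge0}\ h\big(t,y(t),u(t)\big).
$$

Let $F_{t,s}$ be the flow of $\dot y=f(y,u(t))$ from time $s$ to time $t$. The predicted state $z(t)=F_{t,t-\tau}(x(t))$ satisfies
$$
\dot z=f(z,u(t))+DF_{t,t-\tau}(x(t))\,\big(E(x(t))w(t)+d(t)\big).\tag{2}
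$$
The matrix in (2) and its inverse are uniformly bounded.

Let $\mathcal R(t)$ be the set of values of $y(t)$ produced by all continuations of $w$ after time $t$. It contains $z(t)$. Since $u(t)$ does not depend on the continuation, a controller ensures $h(t,y(t),u(t))\ge c$ for all $w$ exactly when it ensures this inequality on all of $\mathcal R(t)$ for all $w$.

### B. Lossless Prediction and Safety Synthesis

**Definition 1.** A *predictor of dimension $M$* is a continuous map $P:\mathbb R^n\times C([-\tau,0],U)\to\mathbb R^M$. It is *lossless at level $\delta$* if, for every $h$, the margin $V_{h,\delta}$ depends on the initial data only through $P$.

The ICBFs of [1] use the predictor $(z,u)$. Definition 1 also allows added covariances, moments of the history, or learned features.

To cover methods that use no predictor, we also consider computation. Fix the plant, the delay, and $R>0$. Rescaling time multiplies $f$ and $E$ by a constant and affects none of our conditions. We therefore take $\tau=1$ in the next definition and in Sections III-B to III-D.

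**Definition 2.** An instance of the problem SAFE consists of $\varepsilon=1/N$, a rational $\delta\in(0,1]$ with at most $N$ digits, and an occupancy grid
$$
\mathcal G\subset(\varepsilon\mathbb Z)^{1+n+m}\cap\big([0,\infty)\times[-R,R]^n\times U\big).
$$
The grid has period $2$ in time for $t\ge1$ and is given as a bit table. Put
$$
h=\max\{-\varepsilon,\ 2\varepsilon-\operatorname{dist}_\infty(\cdot,\mathcal G)\}.\tag{3}
$$
The plant starts from $x(0)=0$ and $u_0=0$. The task is to distinguish two cases.

- **Yes:** some controller with $|v|\le1/\varepsilon$ keeps $h\ge\varepsilon$ for all $|w|\le\delta$ and $|d|\le\varepsilon$.
- **No:** no controller keeps $h\ge0$ for all $|w|\le\delta$, even with $d=0$.

Either answer is allowed in the remaining cases. An instance has size polynomial in $1/\varepsilon$.

## III. Predicted States under Disturbances

For a symmetric matrix field $T(x)$, define the Lie derivative
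$$
L_uT=(DT)\,f(x,u)-f_x(x,u)\,T-T\,f_x(x,u)^\top,
$$
where $(DT)f$ is the directional derivative. Put $Q_0=EE^\top$ and $Q_{j+1}=L_0Q_j$. Our test is
$$
L_uQ_j=L_0Q_j\quad\text{on }\mathbb R^n,\ \text{ for all }u\in U\text{ and }j=0,\dots,2n-1.\tag{S}
$$
It involves neither $\tau$ nor $\delta$.

**Theorem 1.** *Under Assumptions 1 and 2, the following are equivalent.*

*(a) Condition (S) holds.*

*(b) The predictor $(z,u)$ is lossless at every level $\delta$.*

*(c) There is an $M$ such that, for every $\delta\in(0,1]$, some predictor of dimension $M$ is lossless at level $\delta$.*

*(d) SAFE is solvable in time polynomial in $1/\varepsilon$.*

We prove the positive statements first. Theorem 2 then gives the converses in quantitative form.

### A. Exact Reduction

For $\xi=(y,\lambda)\in\mathbb R^{2n}$, define
$$
X_u(\xi)=\big(f(y,u),-f_x(y,u)^\top\lambda\big),\qquad g_j(\xi)=\lambda^\top Q_j(y)\lambda .
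$$
Direct differentiation gives $X_u(\lambda^\top T\lambda)=\lambda^\top(L_uT)\lambda$.

**Lemma 1.** *If (S) holds, then its identity holds for every $j\ge0$.*

*Proof.* We use the relative degree argument of [15]. Let $k$ be the first index at which the identity fails. Then $X_ug_j=g_{j+1}$ for all $u$ and $j<k$. For some coordinate vector $e\in\mathbb R^m$, the field $Y=(\partial X_u/\partial u)e$ therefore satisfies
$$
Yg_j\equiv0\quad(j<k),\qquad Yg_k\not\equiv0.\tag{4}
$$
Fix $u$ and a point where $Yg_k\ne0$. By induction on $i$, the function $(\operatorname{ad}_{X_u}^iY)g_j$ vanishes for $i+j<k$ and equals $(-1)^iYg_k$ for $i+j=k$. This triangular structure makes $dg_0,\dots,dg_k$ linearly independent at that point. Hence $k\le2n-1$. ∎

Write $f_0=f(\cdot,0)$ and let $e^{sf_0}$ be its flow. Define
$$
E_s(z)=De^{sf_0}(x)E(x),\qquad x=e^{-sf_0}(z).
$$
Let $\mathcal R_\delta(z)$ be the set of endpoints $\zeta(\tau)$ of solutions of $\dot\zeta(s)\in\delta E_{\tau-s}(\zeta)\mathbb B$ with $\zeta(0)=z$.

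**Proposition 1.** *Let Assumption 1 and (S) hold. Then $\mathcal R(t)=\mathcal R_\delta(z(t))$. Moreover, $V_{h,\delta}$ is the optimal margin, from $(z(0),u(0))$, of the delay-free problem*
$$
\dot z\in f(z,u)+\delta E_\tau(z)\mathbb B,\qquad\dot u=v,\qquad H(t,z,u)=\inf_{y\in\mathcal R_\delta(z)}h(t,y,u).\tag{5}
$$

*Proof.* The field $W_s=E_sE_s^\top$ is analytic in $(s,z)$ and satisfies $\partial_sW_s=-L_0W_s$. By Lemma 1, all $s$-derivatives of $(L_u-L_0)W_s$ vanish at $s=0$. Thus $(L_u-L_0)W_s=0$ for all $s$.

It follows that $\lambda(t)^\top W_{t-s}(y(t))\lambda(t)$ is constant in $t$ along every solution of $\dot\xi=X_{u(t)}(\xi)$. Since $\lambda(s)=DF_{t,s}^\top\lambda(t)$, we obtain
$$
DF_{t,s}\,Q_0\,DF_{t,s}^\top=W_{t-s}\circ F_{t,s}.
$$
A matrix $A$ maps $\mathbb B$ onto an ellipsoid determined by $AA^\top$. Therefore, for every input,
$$
DF_{t,s}(y)E(y)\,\mathbb B=E_{t-s}(F_{t,s}(y))\,\mathbb B.\tag{6}
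$$

By (2) and (6), the possible paths of $z$ are exactly the solutions of the inclusion in (5). The disturbance that produces a given path is recovered by a pseudoinverse. Likewise, the curve $s\mapsto F_{t,s}(y(s))$ joins $z(t)$ to $y(t)$ and ranges over the solutions of the inclusion defining $\mathcal R_\delta(z(t))$, up to a time shift.

Finally, given the past inputs, $x(t)$ and $z(t)$ determine each other. So the two problems have the same controllers, and corresponding controllers have the same margins. ∎

**Remark 1.** Under (S), ICBF design can be carried out directly on (5). For a differentiable candidate barrier $\tilde h(t,z,u)$, the disturbance lowers $\dot{\tilde h}$ by exactly $\delta|E_\tau(z)^\top\nabla_z\tilde h|$ in the worst case, whatever the input history.

### B. Synthesis

**Proposition 2.** *Under Assumption 1, SAFE belongs to EXPTIME. It is solvable in polynomial time, with a controller that keeps $h\ge0$ as output on yes-instances, in each of the following cases:*

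*(i) condition (S) holds;*

*(ii) $\varepsilon\ge C\delta$, where $C$ depends only on the plant, $\tau$, and $R$.*

*Proof.* We use a grid abstraction of the usual kind [16]. In case (i), put $G=\delta E_1$ and take $H$ from (5). In case (ii), put $G=C_0\delta I$ and $H=h-C_0\delta$. Here $C_0\delta$ bounds the disturbance term in (2) and the radius of $\mathcal R(t)$ about $z(t)$ on the relevant bounded set. In both cases $H\le h$, and $H$ is uniformly Lipschitz on bounded sets.

The function $H$ can be evaluated in polynomial time. In case (i), $\mathcal R_\delta(z)$ is the reachable set of the plant with zero input from $e^{-f_0}(z)$. Euler's scheme with step $\Delta$, rounded to a grid of mesh $\Delta^2$, approximates it within Hausdorff distance $O(\Delta)$ [17].

Take $\Delta=\varepsilon^2/c$ for a large integer constant $c$. Define a finite game with positions $(i,\zeta,\mu)$, where $\zeta\in(\Delta^2\mathbb Z)^n$, $\mu\in U\cap(\Delta\mathbb Z)^m$, and the time index is reduced using periodicity. A position is *good* if the value $H(i\Delta,\zeta,\mu)$, computed within $\varepsilon/8$, is at least $\varepsilon/2$.

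The controller chooses $\mu'$ with $|\mu'-\mu|\le C_1\Delta/\varepsilon$. Its opponent then chooses a grid point $\zeta'$ near
$$
\zeta+\Delta\big(f(\zeta,\mu)+G(\zeta)\mathbb B\big).
$$
All points within distance $C_2\Delta^2/\varepsilon$ are allowed, and none beyond twice that distance. We choose $C_1,C_2,c$ large, in this order. There are polynomially many good positions, so we can decide in polynomial time whether the controller can stay among them.

Suppose it can. In the plant, round $z(i\Delta)$ to $\zeta$ and move $u$ linearly from $\mu$ to $\mu'$. The next rounded state is a legal move of the opponent. Hence $H\ge3\varepsilon/8-O(\Delta/\varepsilon)\ge0$ at all times, and the instance is not a no-instance.

Conversely, take the controller of a yes-instance. Feed it the state path whose predicted state interpolates the opponent's moves linearly, and let $\mu_{i+1}$ be the rounding of $u(i\Delta)$. These moves are legal. Along this path, $\dot z-f(z,u)$ is within $O(\Delta/\varepsilon)$ of $G(z)\mathbb B$. By (2), the path is produced by admissible disturbances. In case (i), use (6) and $d=O(\Delta/\varepsilon)$. In case (ii), use $w=0$ and $d=O(\delta+\Delta/\varepsilon)$.

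Safety for all continuations gives $H(t,z,u)\ge7\varepsilon/8$, provided $C$ is large in case (ii). Every position is therefore good.

For a general plant, use positions consisting of the rounded $x$ and the last $1/\Delta+1$ values of $\mu$. Take $G=\delta E$, use the oldest $\mu$ in the dynamics, and test $h$ in place of $H$ from time $1$ on. The same two arguments apply, with exponentially many positions. ∎

### C. The Prediction Error as a Memory

From now on (S) fails. Fix $k\le2n-1$, $e$, and $Y$ as in (4). *Nominal* means free of disturbances.

**Lemma 2.** *There are $z_*,u_*,p$ and a $1$-periodic nominal solution $(\bar z,\bar u)$ in $(-R,R)^n\times\operatorname{int}U$, with $\bar u$ Lipschitz, such that:*

*(i) $(\bar z,\bar u)=0$ on $[-\frac16,\frac16]$, $\bar u=u_*$ on $[\frac13,\frac23]$, and $\bar z(\frac12)=z_*$;*

*(ii) with $b=f_u(z_*,u_*)e$ and $\lambda_*=DF_{1/2,-1/2}(z_*)^\top p$, the quantities*
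$$
p^\top b,\qquad E(z_*)^\top p,\qquad \nu:=E(z_*)^\top\lambda_*,\qquad (Yg_k)(z_*,\lambda_*)\ \text{ at }u=u_*
$$
*are all nonzero.*

*The solution can be computed to accuracy $\varepsilon$ in time polynomial in $1/\varepsilon$.*

*Proof.* By (4), none of the analytic maps $f_ue$, $E$, and $\partial_u(L_uQ_k)e$ vanishes identically. Choose a rational point $(z_*,u_*)$, as close to the origin as needed, where all three are nonzero.

The system $\dot z=f(z,u)$, $\dot u=v$ has a controllable linearization at the origin. By the inverse function theorem, it can be steered in time $1/6$ from the origin to any nearby point, and back. The steering inputs $v$ can be taken from a fixed finite-dimensional space of polynomials, with size proportional to the distance. Such inputs on $[\frac16,\frac13]$ and $[\frac23,\frac56]$ give (i). Their coefficients are nondegenerate zeros of computable maps in fixed dimension, so a grid search approximates them in polynomial time.

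Since $DF$ is invertible, each quantity in (ii) is a nonzero polynomial in $p$. A suitable rational $p$ exists. ∎

Solve $\dot\xi=X_{u(s)}(\xi)$ backward from $\xi(t)=(z(t),p)$, and define the *radius*
$$
\rho(t)=\int_{t-1}^tq(\xi(s))\,ds,\qquad q(y,\lambda)=|E(y)^\top\lambda|=\sqrt{g_0(y,\lambda)}.
$$
Linearizing the plant in $w$ gives
$$
\sup_{y\in\mathcal R(t)}\ \pm p^\top(y-z(t))=\delta\rho(t)+O(\delta^2).\tag{7}
$$
A disturbance $|d|\le\varepsilon$ adds $O(\varepsilon)$. On bounded sets, $\rho$ is Lipschitz in $z(t)$ and in the input history with the $L^1$ norm.

**Scales.** For a large integer $M$, put
$$
\ell=M^{-2},\quad a=\ell^{k+5},\quad\theta=a\ell^{k+3},\quad0<\delta\le a^2=\theta\ell^2,\quad\gamma=\delta\theta,\quad\varepsilon=\gamma\ell.\tag{8}
$$
Below, $O(\cdot)$ and $o(\cdot)$ refer to $M\to\infty$. They are uniform in $\delta$, time, the controller, and the disturbance.

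**Words.** Let $r=k+4$, and let $\chi$ be the cardinal B-spline of degree $r$ supported on $[0,r+1]$. We use four of its properties.

- The derivative $\psi=\chi^{(r)}$ equals $(-1)^i\binom ri\ne0$ on $(i,i+1)$, for $0\le i\le r$.
- We have $\chi^{(r-1)}(i)=(-1)^{i-1}\binom{r-1}{i-1}\ne0$ for $1\le i\le r$.
- The function $\psi$ is orthogonal to polynomials of degree less than $r$.
- The function $\chi''$ takes both signs on each half of the support, because $\chi'$ vanishes at the endpoints and the midpoint.

Put $\Lambda=(r+1)\ell$ and $t_{ji}=j+\frac12+i\Lambda/2$. For $0\le i\le2M+2$ with $i\equiv j\pmod2$, *cell* $(j,i)$ is the interval $[t_{ji},t_{ji}+\Lambda]$. The *phase* of a time $t$ in this cell is $(t-t_{ji})/\ell$. Times of integer phase are *junctions*. The cells with the same $j$ form *row* $j$, which has length $O(1/M)$ and on which $\bar u=u_*$.

Shifting the two halves of cell $(j,i)$ back by the delay places them in cells $(j-1,i-1)$ and $(j-1,i+1)$, when these exist. We call these its *parents*.

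To *write the letter* $\sigma$ in a cell is to add the *word* $a\sigma\psi((t-t_{ji})/\ell)e$ to $\bar u$. Letters are real numbers bounded independently of $M$. For the current cell, let $u^\sigma$ be $\bar u$ plus this word alone. Let $z^\sigma$ be the corresponding nominal solution that agrees with $\bar z$ before the cell, and let $\rho^\sigma$ be its radius. Outside cells, these symbols denote $\bar u$, $\bar z$, and the base radius $\bar\rho$.

By orthogonality, the integral of a complete word against a fixed smooth kernel is $O(a\ell^{r+1})=O(a^2)$. In particular, $z^\sigma=\bar z+O(a^2)$ at the end of a cell. Thus a word leaves almost no trace in the predicted state. It reappears in the radius one delay later.

**Lemma 3 (Reading).** *Let $t$ lie in a cell with letter $\sigma$, and let $t-1$ have phase $\varphi$ in a cell with letter $\sigma'$. Suppose that $z(t)=z^\sigma(t)+O(\theta)$. Suppose also that, on $[t-1,t]$, the input is within $O(\theta)$ in $L^1$ of $\bar u$ plus the words of all cells. Then*
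$$
\rho(t)=\rho^\sigma(t)+a\ell^{k+2}\big(\kappa\,\sigma'\chi''(\varphi)+O(1/M)\big),\tag{9}
$$
*where $\kappa\ne0$ is a constant.*

*Proof.* By the Lipschitz property of $\rho$, we may assume that both $O(\theta)$ errors vanish. Let $\xi^0$ and $\xi^1$ be the backward solutions from $(z^\sigma(t),p)$, using $u^\sigma$ and the full input, respectively. They agree back to the start $t_c$ of the current cell.

Write the sum of the other words as $\omega(s)e$. For $s\le t_c$,
$$
\xi^1(s)-\xi^0(s)=-\int_s^{t_c}\Gamma(s,s')\,Y(\xi^0(s'))\,\omega(s')\,ds'+O(a^2),
$$
where $\Gamma$ is the transition matrix of the variational equation along $\xi^0$. Within each row, the kernel is smooth in $s'$ with uniformly bounded derivatives. Each word lying entirely after $s$ therefore contributes $O(a^2)$. As $q$ is Lipschitz, $q(\xi^1(s))-q(\xi^0(s))=O(Ma^2)$ whenever $s$ is outside the cells.

Now let $s$ lie in a cell with letter $\tilde\sigma$ and endpoint $s_1\le t_c$. There $\xi^0$ is within $O(1/M)$ of $(z_*,p)$ or $(z_*,\lambda_*)$. By Lemma 2, $q$ is smooth near both points. Hence
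$$
q(\xi^1(s))-q(\xi^0(s))=-\int_s^{s_1}K(s,s')\,\omega(s')\,ds'+O(Ma^2),
$$
where $K(s,s')=dq(\xi^0(s))\,\Gamma(s,s')\,Y(\xi^0(s'))$.

Put $q_j=X_{u_*}^jq$. For $j\le k$, this is a smooth function of $g_0,\dots,g_j$ whose partial derivative in $g_j$ is $1/(2q)$. By (4),
$$
Yq_j=0\quad(j<k),\qquad Yq_k=\frac{Yg_k}{2q}=:\varkappa .
$$
Also, $\partial_s^jK(s,s')$ equals $(Yq_j)(\xi^0(s'))$ at $s=s'$. Taylor's formula gives
$$
K(s,s')=\varkappa_c\,\frac{(s-s')^k}{k!}+O(\ell^{k+1}),
$$
where $\varkappa_c$ is the value of $\varkappa\circ\xi^0$ at $s_1$. Repeated integration by parts gives
$$
-\int_\phi^{r+1}\frac{(\phi-\phi')^k}{k!}\,\psi(\phi')\,d\phi'=\chi^{(r-k-1)}(\phi)=\chi'''(\phi).
$$
So, if $s$ has phase $\phi$,
$$
q(\xi^1(s))-q(\xi^0(s))=a\tilde\sigma\ell^{k+1}\big(\varkappa_c\chi'''(\phi)+O(\ell)\big)+O(Ma^2).
$$

Integrate in $s$. Since $\int\chi'''=0$, each of the $O(M)$ complete cells contributes $O(a\ell^{k+3})$, apart from the last error term. The cell containing $t-1$ contributes $-a\sigma'\ell^{k+2}(\varkappa_c\chi''(\varphi)+O(\ell))$, and there $\varkappa_c=\varkappa(z_*,\lambda_*)+O(1/M)$. This proves (9) with $\kappa=-\varkappa(z_*,\lambda_*)\ne0$. ∎

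Fix four noninteger rational phases, two in each half of a cell. Choose them so that, in each half, $\kappa\chi''$ has opposite signs at the two corresponding phases of the parent. The *check times* are the times with these phases in rows $j\ge0$, together with $t_j^-=t_{j0}-\ell$.

**Lemma 4 (Writing).** *Suppose $z(0)=0$, $u(0)=0$, and $|d|\le\varepsilon$. Let each letter be chosen from past observations, a time $\gamma$ before its cell begins. There is a controller with the following properties.*

*(i) We have $z-z^\sigma=o(\theta)$ at all times. Farther than $\gamma/2$ from the junctions, $u-u^\sigma=o(\theta)$ and $v=O(1)$. Elsewhere, $u-\bar u=O(a)$ and $v=O(a/\gamma)$.*

*(ii) At each check time, $p^\top(z-z^\sigma)=O(\gamma)$.*

*(iii) On $[t_j^-,t_{j0}-\gamma]$, we have $u=u_*$ and $z-\bar z=O(\delta)$.*

*Proof.* Apply $u^\sigma$, with each jump replaced by a ramp within $\gamma/2$ of the junction, and add two kinds of correction.

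On $[j,j+\frac16]$, use the local steering from Lemma 2 to bring the nominal state from $z(j)$ to $0$. This uses an input of size $O(|z(j)|)$. By (2), the error is $O(\delta)$ from the end of this interval until the row begins.

Before each check time $t_g$, take an interval $[t_g-c\ell,t_g]$ containing no junction or other check time, with a fixed small $c>0$. Divide it into successive halves, quarters, and so on, until the remaining length is between $\theta$ and $2\theta$. On each piece, add a triangular pulse in direction $e$. Choose its area so that the nominal solution from the current $z$, with no later pulses, has $p^\top(z-z^\sigma)=0$ at $t_g$. This is possible because the derivative with respect to the area is $p^\top b+o(1)$.

Each pulse after the first cancels only the disturbance from the preceding piece. It therefore has height $O(\delta)$ and slope $O(\delta/\theta)$. The final error is $O(\delta\theta)$, which proves (ii). At $t_j^-$, the total pulse area is $O(\delta)$, which proves (iii).

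It remains to bound the accumulated error. Let $D$ be the largest value of $|z-z^\sigma|$ so far in the row. Successive check times are $O(\ell)$ apart, and the reference jumps by $O(a^2)$ at cell ends. Thus the next first pulse has area $O(a^2+\ell D)$, and $D$ grows by at most this order at each check.

There are $O(M)$ checks, and $M\ell\to0$. Hence $D=O(Ma^2)=o(\theta)$, and each first pulse has height $O(a^2/\ell)=o(\theta)$ and slope $O(1)$. The error remains $O(Ma^2)$ until the next reset. Induction over the rows proves (i). ∎

### D. Lower Bounds

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let (S) fail first at index $k$.*

*(i) For every sufficiently large $M$, every $0<\delta\le M^{-(4k+20)}$, and every predictor $P$ of dimension $M$, there are a $1$-Lipschitz $h$ and two initial conditions with the same value of $P$ whose optimal margins differ by at least $\delta M^{-(4k+18)}$.*

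*(ii) For every $\eta>0$, SAFE is EXPTIME-complete even on instances with $\varepsilon\ge\delta^{1+\eta}$. For some $c>0$, no algorithm solves these instances in time $O(2^{\varepsilon^{-c}})$.*

*Proof.* We describe constraints by rules on $(t,y,u)$, each imposed on specified time intervals. A controller *weakly obeys* the rules if, for every $w$ and $d=0$, it obeys them with the inequalities relaxed by $\gamma$ and the intervals shortened by $\gamma/2$ at both ends.

**Step 1: Tracks and gates.** Give each cell a set of admissible letters from a fixed finite set of integers. Impose the following rule.

> **(R1)** At distance at least $\gamma$ from all junctions, $|u-u^\sigma|\le\theta$ and $|y-z^\sigma|\le\theta$ for some admissible letter $\sigma$ of the current cell. Outside cells, the references are $\bar u$ and $\bar z$.

A weakly obeying controller uses one letter throughout each cell. Between junctions, different letters give inputs at least $a\gg\theta$ apart, so continuity of $u$ prevents a change. At an interior junction of phase $i$,
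$$
z^\sigma-z^{\tilde\sigma}=a\ell(\sigma-\tilde\sigma)\big(\chi^{(r-1)}(i)\,b+o(1)\big).
$$
For distinct letters this is much larger than $\theta$, whereas $y$ moves only $O(\gamma)$ across the gap. The letter can be read from $u$ at time $2\gamma$ after the cell begins.

The gaps in one delay interval have total length $O(M\gamma)\le\theta$. Also, $z(t)\in\mathcal R(t)$. Thus the hypotheses of Lemma 3 hold at check times.

At a check time $t_g$, let $\varphi$ be the parent's phase and put $\beta=\kappa\chi''(\varphi)\ne0$. A *gate* has a bounded threshold $\hat\sigma$, which may depend on the letter $\sigma$ in (R1).

> **(R2)** For $|t-t_g|\le\gamma$,
> $$|p^\top(y-z^\sigma(t_g))|\le\delta\big(\rho^\sigma(t_g)+a\ell^{k+2}\beta\hat\sigma\big).$$

The set $p^\top\mathcal R(t_g)$ must fit in this interval. Since $\gamma=o(\delta a\ell^{k+2})$ and $\delta^2\le\gamma$, equations (7) and (9) show that weak obedience requires
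$$
\beta(\sigma'-\hat\sigma)\le o(1),\tag{10}
$$
where $\sigma'$ is the parent's letter. Conversely, suppose $\beta(\sigma'-\hat\sigma)\le-|\beta|/2$. Then the controller of Lemma 4 satisfies (R1) and (R2) with slack at least $\gamma$, for all $|d|\le\varepsilon$.

**Step 2: From rules to a grid.** Let $\mathcal G$ contain the grid points that satisfy all rules active at their time coordinate, with the quantities in the rules evaluated to accuracy $\varepsilon$. Define $h$ by (3), and recall that $\varepsilon=o(\gamma)$.

A controller that keeps $h\ge0$ stays within $2\varepsilon$ of $\mathcal G$, so it weakly obeys the rules. Conversely, suppose the controller of Lemma 4 obeys the rules with slack $\gamma$. Its rate is $O(1)$ near every time at which a rule is active. Thus the nearest grid point to each point of its trajectory belongs to $\mathcal G$, and $h\ge\varepsilon$. Its rate is always $O(a/\gamma)\le1/\varepsilon$.

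**Step 3: Proof of (i).** For $\boldsymbol\sigma\in\mathbb R^{M+1}$ with $\|\boldsymbol\sigma\|_\infty=1$, form an input history by writing these letters in row $-1$, with ramps at the jumps. Choose $x(0)$ so that $z(0)=0$. These initial data depend continuously on $\boldsymbol\sigma$.

As in lower bounds for nonlinear widths [18], we apply the Borsuk–Ulam theorem: every continuous map from the $M$-sphere to $\mathbb R^M$ identifies two antipodal points. Hence $P$ takes the same value for some $\boldsymbol\sigma$ and $-\boldsymbol\sigma$. In some cell, these two histories have letters $1$ and $-1$.

Allow only the letter $0$ in rows $j\ge0$. Impose (R1) and a single gate in row $0$ that reads this cell, with $\beta>0$ and $\hat\sigma=0$. By Steps 1 and 2, the history with letter $-1$ has margin at least $\varepsilon$. By (10), the other has margin at most $0$. Finally, $\varepsilon=\delta M^{-(4k+18)}$ by (8).

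**Step 4: A letter chosen by the disturbance.** For (ii), we also need cells that the controller cannot choose. In each even row $j\ge2$, let cell $0$ be a *coin* with two admissible letters, labeled $+$ and $-$.

Write $t^-=t_j^-$ and $t^+=t_{j0}+2\gamma$. Put $p'=(DF_{t^+,t^-})^{-\top}p$, evaluated along the base orbit. Let $\bar\rho'$ be the base radius with $p'$ in place of $p$. Add three rules.

> **(R3a)** For $|t-t^-|\le\gamma$, require $|y-\bar z(t^-)|\le\delta/\ell$ and $|p^\top(y-\bar z(t^-))|\le\delta(\bar\rho(t^-)+\ell^2)$.
>
> **(R3b)** On $[t^-,t_{j0}-\gamma]$, require $|u-u_*|\le\delta\ell$.
>
> **(R3c)** For $|t-t^+|\le\gamma$, require $\pm p'^\top(y-\bar z(t^+))\ge-\delta(\bar\rho'(t^+)+\ell^2)$, with the sign given by the coin's letter.

Under (R1), the actual radii at $t^\pm$ differ from the base radii by $O(a)=o(\ell^2)$. The controller of Lemma 4 obeys (R3) with slack $\gamma$ if it chooses the sign of $p'^\top(z-\bar z)$ at time $t_{j0}-\gamma$. This follows from (7) and parts (ii) and (iii) of that lemma.

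For any weakly obeying controller, (R3a) and (7) give
$$
(z-\bar z)(t^-)=O(\delta/\ell),\qquad p^\top(z-\bar z)(t^-)=O(\delta\ell^2).
$$
Linearize (2) about the base orbit on $[t^-,t^+]$. By (R3b), the input contributes $O(\delta\ell^2+\gamma)$. The quadratic error is $O(\delta^2/\ell)$. By (R1), $x=z_*+o(1)$ on this interval, and the matrix in (2) is $DF_{1/2,-1/2}(z_*)+o(1)$. Therefore
$$
p'^\top(z-\bar z)(t^+)=\int_{t^-}^{t^+}(\nu+o(1))^\top w\,ds+O(\delta\ell^2).
$$
The choice $w=\pm\delta\nu/|\nu|$ makes this $\pm\delta\ell(|\nu|+o(1))$. By (7), rule (R3c) permits a letter only if its sign times this quantity is at least $-O(\delta\ell^2)$. So the disturbance can force either letter.

**Step 5: Simulating a machine.** Alternating polynomial space equals EXPTIME [19]. Fix an alternating polynomial-space machine for an EXPTIME-hard language. On a given input, let it use $M$ tape cells, padding so that $M$ is large.

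By inserting deterministic steps, we may assume that branching is binary, occurs only with the head on the first tape cell, and changes only the state. We may also assume that branching occurs neither in the first step nor in two consecutive steps, and that rejecting configurations loop forever. The input is accepted if the existential player can force an accepting state. Otherwise, the universal player can avoid accepting states forever.

Assign *values* to cells as follows.

- In row $2s$, cell $0$ holds the coin and cell $2M+2$ holds an end marker. Cells $2,4,\dots,2M$ hold configuration $s$, with the head and state marked on the tape.
- Row $0$ is prescribed as the initial configuration, with a fixed coin.
- A cell in an odd row holds the pair of its parents' values.
- In later even rows, each tape cell is obtained from the two pairs in its parents by the transition rule. The previous coin resolves an existential branch. A universal branch is a free choice.
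- Values containing an accepting state are forbidden.

For odd-row cells and for tape cells after row $0$, an admissible letter is a triple consistent with these conditions: the cell's value and the claimed values of its two parents. For all other cells, a letter is just a value. Number the letters so that those with the same value are consecutive integers. Their number depends only on the machine.

Suppose a letter claims that a parent has the value occupying the integer interval $[\sigma_-,\sigma_+]$. At the two check times that read this parent, impose gates with
$$
\hat\sigma=\sigma_++\tfrac12\quad\text{if }\beta>0,\qquad\hat\sigma=\sigma_--\tfrac12\quad\text{if }\beta<0 .
$$
By (10), a weakly obeying controller makes only true claims. By Step 1, the controller of Lemma 4 passes the gates whenever its claims are true.

If the input is not accepted, that controller writes successive configurations using a winning universal strategy, and chooses the coins as in Step 4. Step 2 shows that we have a yes-instance.

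If the input is accepted, suppose that some controller keeps $h\ge0$. Its rows then describe a legal play. Let the disturbance set the coins according to a winning existential strategy. It has the information it needs: a configuration at which the existential player branches is the deterministic successor of one that is already written. The play reaches an accepting state, for which no letter is admissible. This contradiction shows that we have a no-instance.

For $t\ge1$, the rules have period $2$. Choose $\delta=\ell^J$ with a fixed integer $J\ge\max\{2k+10,(2k+9)/\eta\}$. Then $\varepsilon=\delta\ell^{2k+9}\ge\delta^{1+\eta}$, and $1/\varepsilon$ is an integer polynomial in $M$. Euler's method computes all reference trajectories and radii in polynomial time. The half-integer thresholds leave room to replace $\kappa$ by a fixed rational approximation. Thus $\mathcal G$ is computable in polynomial time.

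EXPTIME is closed under complement, so SAFE is EXPTIME-hard. Proposition 2 gives membership. By the time hierarchy theorem [20], some language in EXPTIME cannot be decided in time $O(2^{N})$ on inputs of length $N$. Applying the reduction to that language gives the stated time bound. ∎

*Proof of Theorem 1.* Proposition 1 gives (a)⇒(b), and (b)⇒(c) is immediate. Theorem 2(i) gives (c)⇒(a), since a predictor can be padded to any larger dimension. Proposition 2 gives (a)⇒(d), and Theorem 2(ii) gives (d)⇒(a). ∎

**Remark 2 (Scope).** Proposition 2(ii) and Theorem 2(ii) identify the best power of $\delta$ that polynomial-time synthesis can attain when (S) fails. A Lipschitz margin attains accuracy $O(\delta)$, and no method attains $\delta^{1+\eta}$. This is a worst case over constraints and disturbance levels. It does not assert hardness for a particular simple constraint or for a fixed $\delta$. The lower bounds involve only trajectories near the equilibrium, so they do not need the global Lipschitz condition.

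## IV. Adaptive Cruise Control with Delay

Consider the car-following model of [1] near steady following. Let $x_1$ be the distance error and $x_2$ the speed relative to the leader. After shifting the input,
$$
f(x,u)=\big(-x_2,\ u-c(x_2)\big),
$$
where the resistance $c$ is analytic and $c(0)=0$. Assumption 2 holds.

First let the disturbance act on the distance rate, so that $E=(1,0)^\top$. Then $f_xE=0$, so $L_uQ_0=0$ and (S) holds. For every globally Lipschitz resistance, the predicted state is lossless, with
$$
\mathcal R_\delta(z)=z+[-\delta\tau,\delta\tau]\times\{0\}.
$$

Now let the disturbance act on the acceleration, so that $E=(0,1)^\top$. Then $L_uQ_0=Q_1$ for all $u$, and
$$
Q_1=\begin{pmatrix}0&1\\1&2c'(x_2)\end{pmatrix},\qquad(L_u-L_0)Q_1=\begin{pmatrix}0&0\\0&2u\,c''(x_2)\end{pmatrix}.
$$
If $c$ is linear, every $Q_j$ is constant and (S) holds. Otherwise, (S) fails at $k=1$. By Remark 2, the lower bounds of Theorem 2 apply to the quadratic air drag used in [1], for every positive delay. Physically, past commands determine the speed, the speed determines how strongly drag damps a disturbance, and this damping changes the size of the prediction uncertainty.

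Two further examples indicate the range of the test. The position of a target in a vehicle's frame obeys $\dot x=\Omega(u)x+V(u)+w$, with $\Omega$ skew-symmetric. Here $Q_0=I$ and $L_uI=0$, so (S) holds, although the prediction error itself depends on the input. For the pendulum $\dot x_1=x_2$, $\dot x_2=\sin x_1+u+w$, the functions $g_0,g_1,g_2$ do not depend on $x_2$, while $\partial g_3/\partial x_2=-2\lambda_2^2\sin x_1$. The test first fails at $k=3=2n-1$, so its last identity cannot be omitted in general.

## V. Conclusion

For analytic, globally Lipschitz, efficiently computable plants with a controllable equilibrium and a known input delay, condition (S) decides whether the predicted state suffices for robust safety under all time-varying state and input constraints. When it holds, the delay can be eliminated exactly. When it fails, no predictor of fixed finite dimension is lossless at all disturbance levels, and synthesis is EXPTIME-complete. It remains open whether the same division holds at a fixed disturbance level, and which restricted classes of constraints stay tractable when (S) fails.
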